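# Gossip Absorbs Staleness: The Critical Step Size of Decentralized Pipelined Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham and Ahn train a network on an $S\times K$ grid of agents: $S$ replicas are averaged by gossip, and each replica is a pipeline of $K$ modules updated with stale gradients. This paper determines, up to an absolute constant, how large a fixed step size $\eta$ the method tolerates. The answer is $1/\Lambda_K$, where $\Lambda_K$ is the curvature accumulated along a random walk of about $K$ steps on the gossip graph. Fix any positive semidefinite gossip matrix on a connected graph and any local curvature bounds. If $\eta\Lambda_K<1/3$, the fixed-point residual of the exact-gradient method tends to zero, even on nonconvex losses. If $\eta\Lambda_K\ge5.4$, the method diverges on a least-squares problem for some split into modules. On vertex-transitive graphs, when local smoothness is $m$ times global smoothness, the best constant in the $1/T$ rate is of the order of the sum of the $m$ longest relaxation times of the graph, each capped at $K$. This sum is of order $mK$ on a large ring and $m+K$ on an expander.

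## 1. Introduction

Deep networks are trained in parallel by dividing either the model or the data. Decoupled backpropagation (Huo et al., 2018; Zhuang et al., 2022) divides the model into $K$ modules that work on different mini-batches at once, so its gradients are stale. Gossip training divides the data among $S$ replicas, so each replica responds to the curvature of its own shard. Both effects limit the step size. Pham and Ahn (2025) combine the two methods. Their bound has a leading term proportional to $S/(\eta T)$ and error terms that grow as fast as $K^3$. How far it can be improved depends on how the two limits on $\eta$ interact.

For one replica, the effect of a delay $\tau$ is well understood. A scalar quadratic of curvature $h$ is stable when $\eta h<2\sin(\pi/(4\tau+2))$; see Yang et al. (2021). Step sizes of order $1/\tau$ give the rates of Arjevani et al. (2020) and Stich and Karimireddy (2020). Recent work treats PipeDream (Ilin and Richtárik, 2026) and momentum (Gürbüzbalaban et al., 2026).

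On graphs, Koloskova et al. (2020) and, with delays, Even et al. (2024) give upper bounds in terms of a mixing rate and the largest local smoothness constant. Lu and Atay (2016) estimate admissible delays for networks of scalar states under local feedback. The closest work is that of Vogels et al. (2022). For identical data distributions and no delay, they show that gossip permits larger steps by averaging sampling noise. We borrow their idea of measuring progress in a norm built from a geometric series in the gossip matrix. In our setting the length of the series is set by the pipeline, and the obstacle is deterministic. To our knowledge, no earlier condition for gossip with stale gradients is both necessary and sufficient, up to a dimension-free constant, for arbitrary noncommuting local Hessians.

We make three contributions.

- We prove convergence for nonconvex losses when $\eta\Lambda_K$ is below an absolute constant. The admissible step exceeds the usual $1/(\text{delay}\times\text{local smoothness})$ by a factor of up to order $\min\{K,S\}$.
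- We prove a matching divergence theorem for every graph and every family of local Hessians.
- We maximize $\Lambda_K$ exactly under local and global smoothness constraints on walk-regular graphs. This gives the optimal $1/T$ constant of the method, and one least-squares problem that is hard for all fixed step sizes.

Section 2 fixes the setting, and Section 3 describes the method and defines $\Lambda_K$. Section 4 states the two step-size theorems. Section 5 gives worst-case rates and examples, and Section 6 concludes. The proofs are in the appendices.

### Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M^2=v^TMv$. For an $S\times S$ matrix such as $P$, boldface means $\mathbf P=P\otimes I_d$. The all-ones vector is $\mathbf 1$ and the standard basis vectors are $e_s$. The symbol $\asymp$ means equality up to constant factors.

## 2. Background

### 2.1 Training problem

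A set of $N$ samples is divided into shards $\mathcal D_1,\dots,\mathcal D_S$. For weights $W\in\mathbb R^d$, let
$$\Psi_s(W)=\frac1N\sum_{\chi\in\mathcal D_s}\phi(\chi,W),\qquad \Psi=\sum_{s=1}^S\Psi_s .$$
For $x=(x_1,\dots,x_S)\in\mathbb R^{Sd}$, put $F(x)=\sum_s\Psi_s(x_s)$. The $d$ coordinates are split among $K$ modules, and a module may have no trainable weights. Let $\mathbf E_k$ project every $x_s$ onto module $k$.

### 2.2 Gossip matrix

**Assumption 2.1.** The matrix $P$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_S\ge0$.

We write $\gamma=\lambda_2$, with $\gamma=0$ if $S=1$. The matrix used by Pham and Ahn satisfies the assumption on any connected graph if the edge weight is at most $1/(2\cdot\text{maximum degree})$. We call $P$ *walk-regular* if every power of $P$ has constant diagonal. Equal edge weights on a vertex-transitive graph have this property.

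## 3. Distributed training

### 3.1 The method

All replicas start from the same $W_0$. Agent $(s,k)$ holds module $k$ of replica $s$ and updates
$$\hat w_{s,k}(t+1)=\sum_{r}P_{sr}\big(\hat w_{r,k}(t)-\eta\,g_{r,k}(t-2K+k+1)\big).$$
Here $g_r(t)$ is zero for $t<0$. For $t\ge0$ it is a mini-batch estimate of $\nabla\Psi_r$ at the point $x_r(t)$ whose $k$-th block is $\hat w_{r,k}(t+k-1)$. In terms of these points, the method reads
$$x(t+1)=\mathbf P\Big(x(t)-\eta\sum_{k=1}^K\mathbf E_k\,g(t-\tau_k)\Big),\qquad \tau_k=2(K-k),\qquad x(0)=\mathbf 1\otimes W_0. \tag{1}$$

We follow three quantities. The first is the average $W^{avr}(t)$ of the weights held by the replicas at time $t$. The others are the aggregated gradient and the fixed-point residual,
$$a(t)=\sum_s\nabla\Psi_s(x_s(t)),\qquad r(t)=x(t)-\mathbf P\big(x(t)-\eta\nabla F(x(t))\big).$$
These two vanish at every fixed point of the exact-gradient method. The vector $\nabla\Psi(W^{avr})$ need not vanish there, because gossip with a fixed step is biased even when $K=1$.

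### 3.2 Curvature along a random walk

We describe smoothness by matrices, as in Safaryan et al. (2021).

**Assumption 3.1.** Each $\Psi_s$ is differentiable and bounded below. There are matrices $H_s\succeq0$, not all zero, such that for all $W,W',v$,
$$|\langle\nabla\Psi_s(W)-\nabla\Psi_s(W'),v\rangle|\le\|W-W'\|_{H_s}\|v\|_{H_s}.$$

For $C^2$ losses this says $-H_s\preceq\nabla^2\Psi_s\preceq H_s$. Put
$$\mathbf H=\operatorname{diag}(H_1,\dots,H_S),\quad L_H=\Big\|\sum_sH_s\Big\|,\quad \ell_H=\max_s\|H_s\|,\quad \Delta=\Psi(W_0)-\sum_s\inf\Psi_s .$$
For $0<\beta\le1$, define
$$G_\beta=\sum_{t\ge1}(1-\beta)^{t-1}P^t,\qquad \Lambda(\beta)=\|\mathbf H^{1/2}\mathbf G_\beta\mathbf H^{1/2}\|,\qquad \Lambda_K=\Lambda(1/K).$$
Thus $G_{1/K}$ counts the visits of a random walk whose length is geometric with mean $K$. Since $\mathbf 1\mathbf 1^T/S\preceq\beta G_\beta\preceq I$,
$$\frac{L_H}{\beta S}\le\Lambda(\beta)\le\frac{\ell_H}{\beta}. \tag{2}$$
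The left side is the value for exact averaging, and the right side is the value with no communication. Between them, $\Lambda_K$ measures how much of a local update gossip carries away before the pipeline reports its effect.

## 4. Convergence analysis

Assumptions 2.1 and 3.1 are in force from now on.

**Assumption 4.1.** Given the mini-batches of index less than $t$, the errors $\xi_s(t)=g_s(t)-\nabla\Psi_s(x_s(t))$ are independent and centered, with second moments at most $\sigma^2/(BS^2)$.

This holds for equal shards, independent uniform mini-batches of size $B$, and sample gradients bounded by $\sigma$. *Exact gradients* means $\xi=0$.

### 4.1 Sufficient step size

Let $n_\beta=S/(\beta\operatorname{tr}G_\beta)\in[1,S]$. This is a version of the effective number of neighbors of Vogels et al. (2022), and it tends to $S$ as $\beta\to0$.

**Theorem 4.2.** *The following hold for every split into modules.*

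*(i) With exact gradients and $\eta\Lambda_K<1/3$, we have $r(t)\to0$.*

*(ii) Under Assumption 4.1, if $\beta\le1/K$ and $\eta\Lambda(\beta)\le1/5$, then*
$$\frac1T\sum_{t<T}\mathbb E\|a(t)\|^2\le M:=\frac{3S\Delta}{\eta T}+\frac{5(\beta+\eta\ell_H)\sigma^2}{B\,n_\beta}.$$

*(iii) If in addition $\|g_s(t)\|\le\sigma/S$ always, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Psi(W^{avr}(t))\|^2\le4M+\frac{2L_H\ell_H\sigma^2}{S}\Big(\frac{\eta\gamma}{1-\gamma}\Big)^2 .$$

*Proof.* See Appendix A. ∎

For comparison with Theorem 4.5 of Pham and Ahn, take equal shards and $\varrho$-smooth samples, so that $H_s=(\varrho/S)I$. For $\eta\le S/(5K\varrho)$ we may choose $\beta=5\eta\varrho/S$. The bound in (iii) then does not contain $K$, whereas theirs has terms of order $K$ and $K^3$. Our $\Delta$ uses the local infima and theirs uses $\inf\Psi$; the two agree when the shards have a common minimizer. Depth therefore enters only through the admissible step size.

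### 4.2 Necessary step size

**Theorem 4.3.** *Suppose one of the following holds:*

- *every $H_s$ vanishes outside module 1, and $\eta\Lambda_K\ge5.4$;*
- *every $H_s$ vanishes outside the first $\lceil K/2\rceil$ modules, and $\eta\Lambda_K\ge28$.*

*Then there is $\theta\in(0,1]$ with the following property. For all $b\in\mathbb R^{Sd}$ outside a proper subspace, the exact-gradient method on*
$$\Psi_s(W)=\tfrac\theta2\|H_s^{1/2}W-b_s\|^2,\qquad W_0=0,$$
*satisfies $\limsup_tF(x(t))^{1/t}>1$, and $r(t)$ is unbounded.*

*Proof.* See Appendix B. ∎

These losses satisfy Assumption 3.1, and $\Lambda_K$ does not depend on the split. Hence, for arbitrary $P$, $\mathbf H$ and $K$, the supremum $\eta^*$ of the step sizes that give $r(t)\to0$ for all admissible losses and splits satisfies
$$\frac1{3\Lambda_K}\le\eta^*\le\frac{5.4}{\Lambda_K}.$$

Some condition on the split is needed, because the last module has no delay. Suppose, for example, that the losses are convex quadratics whose Hessians are block diagonal by module. Module $k$ then evolves alone, like the first module of a pipeline of depth $K-k+1$. The same two constants apply with $\Lambda_K$ replaced by the maximum over $k$ of $\Lambda_{K-k+1}$, computed from the $k$-th blocks.

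## 5. Worst-case rates and examples

In this section $P$ is walk-regular, gradients are exact, and $G=G_{1/K}$.

### 5.1 Local and global smoothness

For an integer $1\le m\le S$, let $\mathcal C(L,m)$ be the class of problems, in any dimension, that satisfy Assumption 3.1 with $L_H\le L$ and $\ell_H\le mL/S$. For convex quadratics, this means that $\Psi$ is $L$-smooth and each rescaled local loss $S\Psi_s$ is $mL$-smooth. Define
$$\mathcal R=\mathcal R(P,K,m)=\sum_{i=1}^m\frac{\lambda_i}{1-\lambda_i+\lambda_i/K}\asymp\sum_{i=1}^m\min\Big\{K,\frac{\lambda_i}{1-\lambda_i}\Big\}.$$

**Lemma 5.1.** *The maximum of $S\Lambda_K$ over $\mathcal C(L,m)$ is exactly $L\mathcal R$.*

*Proof.* See Appendix C. ∎

**Theorem 5.2.** *(i) On every problem in $\mathcal C(L,m)$, the step $\eta=S/(5L\mathcal R)$ gives $\sum_{t\ge0}\|a(t)\|^2\le15L\mathcal R\Delta$.*

*(ii) For every sufficiently small $\mu>0$, the class contains a consistent least-squares problem, with solution $W^*$ and $\lambda_{\min}(\nabla^2\Psi)=\mu$, such that for every $\eta>0$,*
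$$\min\Big\{\sum_{t\ge0}\|a(t)\|^2,\ \sum_{t\ge0}\|\nabla\Psi(W^{avr}(t))\|^2\Big\}\ge\frac{L\mathcal R\Delta}{7}$$
*and*
$$\limsup_t\|x(t)-\mathbf 1\otimes W^*\|^{1/t}\ge1-\frac{6\mu}{L\mathcal R}. \tag{3}$$

*(iii) Fix any walk-regular $P'$ on $S$ nodes and any depth $K'$, and let $\mathcal R'=\mathcal R(P',K',m)$. Run the problem in (ii) with $P'$, $K'$ and $\eta=S/(5L\mathcal R')$, keeping its last coordinate in the last module. For sufficiently small $\mu$, the left side of (3) equals $1-\mu/(5L\mathcal R')$.*

*Proof.* See Appendix D. ∎

Bounded gradients do not improve the worst-case constant in (i). To see this, replace each square by a Huber loss and scale the targets toward zero. Up to scaling, the run is unchanged for as many iterations as we wish. This is consistent with the larger steps allowed by Pham and Ahn, since their bound has an additive term that does not vanish with $\Delta$.

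### 5.2 Rings, tori and expanders

Consider the $D$-dimensional torus of side $n\ge3$, with $D$ fixed and edge weight $1/(8D)$. Its eigenvalues are $1-\frac1{2D}\sum_{l=1}^D\sin^2(\pi j_l/n)\ge\frac12$. Counting lattice points gives $1-\lambda_i\asymp(i/S)^{2/D}$ for $i\ge2$, so
$$\mathcal R\asymp K+\sum_{i=2}^m\min\{K,(S/i)^{2/D}\}.$$
By an expander we mean $\frac12\le\lambda_i\le1-c$ for $i\ge2$, with $c>0$ fixed. The order of $\mathcal R$ is then as follows.

| Averaging | One module | $K$ modules |
|---|---|---|
| Exact | $1$ | $K$ |
| Ring with $S\ge m\sqrt K$ | $m$ | $mK$ |
| Expander | $m$ | $m+K$ |

The first two rows correspond to the four methods that Pham and Ahn compare experimentally. By Theorem 5.2, there is one problem on which pipelining alone needs $O(KL/\mu)$ iterations per digit of accuracy and ring gossip alone needs $O(mL/\mu)$. On that problem their combination needs $\Omega(mKL/\mu)$ at every fixed step size.

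When $m=S$, we obtain
$$\mathcal R\asymp\begin{cases}K+S\sqrt K,&D=1,\\ K+S\log(2K),&D=2,\\ K+S,&D\ge3\text{ or an expander.}\end{cases}$$

These orders have a direct interpretation. Suppose an iteration takes $1/(SK)$ of the time of a serial gradient step. The ratio of serial to distributed worst-case time is then of order $SK/\mathcal R=K/G_{11}$. Let $\tilde G=(I-(1-1/K)P)^{-1}$ count the visits of the stopped walk, including its starting point. By the Markov property, $\tilde G_{1s}=\Pr(\text{the walk visits }s)\,\tilde G_{11}$. Summing over $s$ shows that $K/\tilde G_{11}$ is the expected number of distinct nodes visited. For $P\succeq I/2$ we have $\tilde G/2\preceq G\preceq\tilde G$.

Thus *the speedup is of the order of the number of distinct nodes that the walk visits in about $K$ steps*. On these graphs it is $O(1)$ when $K=1$, and it is $O(1)$ when $S=1$. With both forms of parallelism it reaches order $\min\{S,K\}$ on an expander.

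### 5.3 Random shards

The same dependence on the graph appears without an adversarial partition. Suppose sample $n$ has curvature bound $H^{(n)}$, and let $\varrho=\max_n\|H^{(n)}\|$ and $H_s=\frac1N\sum_{n\in\mathcal D_s}H^{(n)}$.

**Lemma 5.3.** *Every partition satisfies $S\Lambda_K\ge\max\{KL_H,\ \varrho\operatorname{tr}G/N\}$. If samples are assigned to shards independently and uniformly, then*
$$\mathbb E[S\Lambda_K]\le(e-1)KL_H+\frac{\varrho\operatorname{tr}G}{N}\log(Sd).$$

*Proof.* See Appendix C. ∎

Here $\operatorname{tr}G=\mathcal R(P,K,S)$. Random sharding therefore minimizes $\Lambda_K$ up to a logarithm.

## 6. Conclusion

The critical step size of gossip training with decoupled backpropagation is of order $1/\Lambda_K$. Below this scale, depth can be removed from the error terms. The remaining cost in the leading term cannot be removed by tuning a fixed step, and the spectrum of the graph determines it. Our lower bounds concern this method and do not cover momentum or step-size schedules. The optimal constants, and convergence for gossip matrices with negative eigenvalues, are left open.

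## A. Proof of Theorem 4.2

The proof uses a penalized objective, as in Yuan et al. (2016), and a virtual iterate, as in Mania et al. (2017). Our virtual iterate is preconditioned by $\beta G_\beta$, which makes its distance from $x(t)$ an explicit convolution.

Write $q=1-\beta$, $G=G_\beta$, $\Lambda=\Lambda(\beta)$ and $\varepsilon=\eta\Lambda$. For part (i), take $\beta=1/K$. On the $\lambda$-eigenspace of $P$, the matrix $G$ acts as $\nu=\lambda/(1-q\lambda)$. Let $A$ act there as $(1-\lambda)/\lambda$ if $\lambda>0$, and as $0$ if $\lambda=0$. Since $\Lambda=\|\mathbf G^{1/2}\mathbf H\mathbf G^{1/2}\|$ and $1-\lambda\le1-q\lambda$,
$$\|\mathbf Gv\|_{\mathbf H}^2\le\Lambda\|v\|_{\mathbf G}^2,\qquad \|\mathbf Gv\|_{\mathbf A}^2\le\|v\|_{\mathbf G}^2 . \tag{4}$$

Define $V(z)=F(z)+\|z\|_{\mathbf A}^2/(2\eta)$. Starting from $z(0)=x(0)$, let
$$p(t)=\nabla F(x(t))+\mathbf Az(t)/\eta,\qquad f(t)=p(t)+\xi(t),\qquad z(t+1)=z(t)-\beta\eta\,\mathbf Gf(t).$$
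For $t<0$, set $z(t)=x(0)$ and $p(t)=\xi(t)=f(t)=0$. Both $x(t)$ and $z(t)$ lie in the range of $\mathbf P$ and depend only on mini-batches of index less than $t$.

**The convolution.** The projections $\mathbf E_k$ commute with $\mathbf P$. Restrict to module $k$ and an eigenvalue $\lambda>0$, and put $\tau=\tau_k$ and $y(t)=x(t+\tau)$. By (1), $y(t)=x(0)$ for $-\tau\le t\le0$. For $t\ge0$,
$$y(t+1)=\lambda\big(y(t)-\eta g(t)\big)=\lambda y(t)+(1-\lambda)z(t)-\eta\lambda f(t).$$
Since $\lambda-\beta\nu=q(1-\lambda)\nu$, the difference $u=y-z$ satisfies
$$u(t+1)=\lambda u(t)-\eta q(1-\lambda)\nu f(t),$$
with $u(t)=0$ for $-\tau\le t\le0$. Now $x(t)-z(t)=u(t-\tau)+z(t-\tau)-z(t)$, so
$$x(t)-z(t)=\eta\nu\sum_{j\ge1}c_jf(t-j),\qquad c_j=\begin{cases}\beta,&j\le\tau,\\ -q(1-\lambda)\lambda^{j-\tau-1},&j>\tau.\end{cases} \tag{5}$$
For $\lambda=0$ both sides vanish. Because $\beta\tau\le2\beta K-2\beta\le2q$,
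$$\sum_j|c_j|\le3q,\qquad \sum_jc_j^2\le2\beta+q(1-\lambda)\le2(1-q\lambda). \tag{6}$$
In particular, $\nu^2\sum_jc_j^2\le2\nu$.

Put $X^2=\sum_{t<T}\mathbb E\|p(t)\|_{\mathbf G}^2$ and $Y^2=\sum_{t<T}\mathbb E\|\xi(t)\|_{\mathbf G}^2$, and split $f=p+\xi$ in (5). For the $p$ part, apply (4) and then Young's convolution inequality on each component. For the $\xi$ part, use $\mathbf H\preceq\ell_HI$ and the orthogonality of martingale differences. With (6), this gives
$$\Big(\sum_{t<T}\mathbb E\|x(t)-z(t)\|_{\mathbf H}^2\Big)^{1/2}\le3q\eta\sqrt\Lambda\,X+\eta\sqrt{2\ell_H}\,Y. \tag{7}$$

**Descent.** We have $\nabla V(z(t))=p(t)+\nabla F(z(t))-\nabla F(x(t))$. Assumption 3.1, the Cauchy–Schwarz inequality and (4) yield
$$\frac{\mathbb E[V(z(t+1))-V(z(t))]}{\beta\eta}\le\mathbb E\Big[-\|p\|_{\mathbf G}^2+\sqrt\Lambda\,\|x-z\|_{\mathbf H}\|p\|_{\mathbf G}+\frac{\beta(1+\varepsilon)}2\big(\|p\|_{\mathbf G}^2+\|\xi\|_{\mathbf G}^2\big)\Big],$$
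with the right side evaluated at time $t$. Sum over $t<T$, and use (7) and $V(z(0))-\inf V\le\Delta$. We obtain
$$\Big[q(1-3\varepsilon)+\beta\,\frac{1-\varepsilon}2\Big]X^2\le\frac\Delta{\beta\eta}+\sqrt{2\varepsilon\eta\ell_H}\,XY+\frac{\beta(1+\varepsilon)}2Y^2. \tag{8}$$

**Part (i).** Here $Y=0$ and the bracket is positive, so $\sum_t\|p(t)\|_{\mathbf G}^2<\infty$. Since $P^2\preceq G$, we get $\mathbf Pp(t)\to0$. By (5) and (6), $x(t)-z(t)\to0$. Therefore
$$r(t)=\eta\mathbf Pp(t)+(I-\mathbf P)(x(t)-z(t))\to0 .$$

**Part (ii).** For $\varepsilon\le1/5$, the bracket in (8) is at least $2/5$. The cross term is at most $X^2/15+\frac32\eta\ell_HY^2$. Hence
$$X^2\le\frac{3\Delta}{\beta\eta}+5(\beta+\eta\ell_H)Y^2 .$$
Independence across shards gives $Y^2\le T\sigma^2\operatorname{tr}G/(BS^2)$. Since $A\mathbf 1=0$, we have $a(t)=\sum_sp_s(t)$, and so $\|a(t)\|^2\le S\beta\|p(t)\|_{\mathbf G}^2$. This proves (ii).

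**Part (iii).** Write $[v]=(T^{-1}\sum_{t<T}\mathbb E\|v(t)\|^2)^{1/2}$ and $\bar x=\frac1S\sum_sx_s$. Young's inequality, applied to (1) on each component with $\lambda\le\gamma$, gives
$$[x-\mathbf 1\otimes\bar x]\le\frac{\eta\gamma}{1-\gamma}\,[g]\le\frac{\eta\gamma\sigma}{(1-\gamma)\sqrt S}.$$
By Assumption 3.1, $\|\nabla\Psi(\bar x)-a\|\le\sqrt{L_H\ell_H}\,\|x-\mathbf 1\otimes\bar x\|$.

Block $k$ of $W^{avr}(t)-\bar x(t)$ equals block $k$ of $\frac\eta S\sum_{j=t-k+1}^{t-1}\sum_sg_s(j-\tau_k)$. Split $\sum_sg_s=a+\sum_s\xi_s$, and note that $\eta L_H/S\le\beta/5$ by (2). Then
$$L_H[W^{avr}-\bar x]\le\frac\beta5\Big(K\sqrt M+\sqrt{\frac{K\sigma^2}{BS}}\Big)\le0.3\sqrt M,$$
because $\beta K\le1$ and $M\ge5\beta\sigma^2/(BS)$. As $\Psi$ is $L_H$-smooth,
$$[\nabla\Psi(W^{avr})]\le1.3\sqrt M+\sqrt{L_H\ell_H}\,\frac{\eta\gamma\sigma}{(1-\gamma)\sqrt S}.$$
Squaring proves (iii). ∎

## B. Proof of Theorem 4.3

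We use the conformal map from the gain-margin problem (Tannenbaum, 1980) together with a maximum principle for the spectral radius (Vesentini, 1968). The case that we need is proved directly.

Let the $H_s$ vanish outside the first $j$ modules, where $j=1$ or $j=\lceil K/2\rceil$, and put $n=2(K-j)+1$. For complex $|w|<1$, define
$$Q(w)=\mathbf H^{1/2}\Big(\sum_kw^{\tau_k+1}\mathbf E_k\Big)\mathbf P(I-w\mathbf P)^{-1}\mathbf H^{1/2}.$$
Only the terms with $k\le j$ contribute, so $w^{-n}Q(w)$ is holomorphic in the disc.

**An unstable root.** Suppose that $\eta Q(w)$ has no eigenvalue in $(-\infty,-1]$ for any $|w|<1$. The function
$$\psi(\zeta)=\frac{\sqrt{1+\zeta}-1}{\sqrt{1+\zeta}+1}=\frac{\zeta}{(1+\sqrt{1+\zeta})^2}$$
maps $\mathbb C\setminus(-\infty,-1]$ into the unit disc and increases on $[0,\infty)$. Its inverse is $v\mapsto4v/(1-v)^2$. By the holomorphic functional calculus,
$$Z(w)=w^{-n}\psi(\eta Q(w))=\eta w^{-n}Q(w)\Big(I+\sqrt{I+\eta Q(w)}\Big)^{-2}$$
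is holomorphic in the disc.

On the circle $|w|=\rho$, its eigenvalues have modulus less than $\rho^{-n}$. Hence $|\operatorname{tr}Z(w)^l|\le Sd\,\rho^{-nl}$ on that circle, for every $l\ge1$. The maximum principle and the limit $\rho\uparrow1$ give $|\operatorname{tr}Z(w)^l|\le Sd$ throughout the disc.

For real $w\in(0,1)$, both $Q(w)$ and $Z(w)$ are positive semidefinite. Letting $l\to\infty$ gives $\|Z(w)\|\le1$, that is,
$$\eta\|Q(w)\|\le\frac{4w^n}{(1-w^n)^2}.$$
Also $Q(w)\succeq w^{2K-1}\mathbf H^{1/2}\mathbf G_{1-w}\mathbf H^{1/2}$. Divide by $w^{2K-1}$ and let $w\downarrow q=1-1/K$. With the convention $0^0=1$,
$$\eta\Lambda_K\le\frac{4q^{-2(j-1)}}{(1-q^n)^2}. \tag{9}$$

For $K=1$, the right side is $4$. For $K\ge2$, we have $\frac1{K-1/2}\le\log\frac1q\le\frac1{K-1}$, and there are two cases.

- If $j=1$, then $q^n\le e^{-2}$, and the right side of (9) is at most $4/(1-e^{-2})^2<5.4$.
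- If $j=\lceil K/2\rceil$, then $n\ge K$ and $2(j-1)\le K-1$, and it is at most $4e/(1-e^{-1})^2<28$.

Each case contradicts the hypothesis. So $I+\theta\eta Q(w_0)$ is singular for some $\theta\in(0,1]$ and some $0<|w_0|<1$.

**The root is excited from the common start.** Put $h(t)=\mathbf H^{1/2}x(t)-b$, so that $g(t)=\theta\mathbf H^{1/2}h(t)$ for $t\ge0$. Multiply (1) by $w^{t+1}$ and sum over $t\ge0$. For small $|w|$ this gives
$$\big(I+\theta\eta Q(w)\big)\sum_{t\ge0}h(t)w^t=-\frac b{1-w}.$$
If $\limsup\|h(t)\|^{1/t}<1/|w_0|$, the identity extends analytically to $w_0$. It then places $b$ in the range of $I+\theta\eta Q(w_0)$, which meets $\mathbb R^{Sd}$ in a proper subspace. For every other $b$, the loss $F(x(t))=\frac\theta2\|h(t)\|^2$ has the claimed growth.

Finally, on the range of $\mathbf P$ the residual is an affine function of $x$ with linear part $\mathbf P(\mathbf A+\theta\eta\mathbf H)$, where $A$ is as in Appendix A. If this linear part annihilates some $x$ in that range, then $x^T(\mathbf A+\theta\eta\mathbf H)x=0$, and so $\mathbf H^{1/2}x=0$. Hence $h(t)$ is an affine function of $r(t)$, and $r(t)$ is unbounded. ∎

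## C. Proofs of Lemmas 5.1 and 5.3

Let $\nu_1\ge\dots\ge\nu_S$ be the eigenvalues of $G=G_{1/K}$, so that $\mathcal R=\sum_{i\le m}\nu_i$. Every function of $P$ is a polynomial in $P$, and therefore has constant diagonal.

**Upper bound in Lemma 5.1.** Let $\Gamma$ be the positive part of $G-\nu_mI$. Then $G\preceq\nu_mI+\Gamma$ and $\Gamma_{ss}=(\mathcal R-m\nu_m)/S$.

Let $C$ be the matrix with blocks $H_s^{1/2}H_r^{1/2}$. It has norm $L_H\le L$. By the Schur product theorem, the entrywise product of $\Gamma\otimes\mathbf 1\mathbf 1^T$ and $LI-C$ is positive semidefinite. This says that $\mathbf H^{1/2}(\Gamma\otimes I)\mathbf H^{1/2}\preceq L\Gamma_{11}I$. Therefore
$$S\Lambda_K\le S\nu_m\ell_H+L(\mathcal R-m\nu_m)\le L\mathcal R .$$

**Attainment.** Let $\Pi$ be the function of $P$ that equals $1$ above $\lambda_m$ and $0$ below it. Choose its value at $\lambda_m$ in $(0,1]$ so that $\operatorname{tr}\Pi=m$. Put $v_s=\sqrt L\,\Pi^{1/2}e_s\in\mathbb R^S$ and $H_s=v_sv_s^T$. Then $\|H_s\|=mL/S$ and $\sum_sH_s=L\Pi\preceq LI$.

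For these rank-one matrices, $\Lambda_K$ is the norm of the $S\times S$ matrix with entries $G_{sr}\langle v_s,v_r\rangle$. Testing it on $\mathbf 1$ gives
$$S\Lambda_K\ge L\operatorname{tr}(G\Pi)=L\mathcal R. \tag{10}$$
This proves Lemma 5.1. ∎

**Lemma 5.3.** The first lower bound is (2). For the second, consider the diagonal block $G_{ss}H_s$ of a shard that contains a sample with $\|H^{(n)}\|=\varrho$.

For the upper bound we use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). It states that independent positive semidefinite matrices $X_n$ of size $d'$, with $\|X_n\|\le c$, satisfy
$$\mathbb E\Big\|\sum_nX_n\Big\|\le(e-1)\Big\|\sum_n\mathbb EX_n\Big\|+c\log d'.$$
Take $X_n=\frac1N(G^{1/2}e_se_s^TG^{1/2})\otimes H^{(n)}$, where $s$ is the shard of sample $n$. Then $\|\sum_nX_n\|=\Lambda_K$ and $\|\sum_n\mathbb EX_n\|=KL_H/S$. The claim follows with $d'=Sd$ and $c=\varrho\operatorname{tr}G/(SN)$. ∎

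## D. Proof of Theorem 5.2

Part (i) follows from Lemma 5.1 and Theorem 4.2(ii) with $\sigma=0$.

**The problem.** In Appendix C, replace $\Pi$ by $0.9\,\Pi+0.1(m/S)I$. The constraints on $L_H$ and $\ell_H$ still hold, and the vectors $v_s$ now form a basis. The argument for (10) gives $S\Lambda_K\ge0.9L\mathcal R$. Put $\eta_1=6S/(L\mathcal R)$, so that $\eta_1\Lambda_K\ge5.4$.

Place these $H_s$ in module 1 and let $n=2K-1$. Let $U$ be the set of $\eta>0$ for which the polynomial
$$\det(I-w\mathbf P)\det(I+\eta Q(w))=\det(I-w\mathbf P+\eta w^n\mathbf{PH})$$
has a zero in the open unit disc. The set $U$ is open by Rouché's theorem.

It also contains all large $\eta$. A polynomial with constant term $1$, degree at most $nS^2$ and no zero in the disc has coefficients bounded by $2^{nS^2}$. Our coefficient of $w^n$ is a constant plus $\eta\operatorname{tr}(\mathbf{PH})$, and this trace is positive because $P_{ss}\ge1/S$.

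By Appendix B, each $\eta\ge\eta_1$ satisfies $\theta\eta\in U$ for some $\theta\in(0,1]$. By compactness, a finite set $\Theta\subset(0,1]$ serves all $\eta\ge\eta_1$.

Give every module one block $y\in\mathbb R^S$ for each pair $(\theta,i)\in\Theta\times\{1,\dots,S\}$. Give the last module one more coordinate $u$. Define
$$\Psi_s=\sum_{\text{blocks }y}\frac\theta2\big(\langle v_s,y\rangle-\delta_{si}\big)^2+\frac\mu{2S}(u-u^*)^2,\qquad W_0=0 .$$
The equations are consistent and have a unique solution. For small $\mu\le L/6$, the problem lies in $\mathcal C(L,m)$ and $\lambda_{\min}(\nabla^2\Psi)=\mu$. Choose $u^*$ so large that $\mu(u^*)^2/2\ge6\Delta/7$. The blocks and the coordinate $u$ evolve independently.

**Steps $\eta\ge\eta_1$.** Choose $\theta\in\Theta$ and $|w_0|<1$ such that $I+\theta\eta Q(w_0)$ is singular. Its range contains $\ker\mathbf H$. In the notation of Appendix B, the targets of the blocks $(\theta,i)$ are $b=e_i\otimes v_i/\|v_i\|$, and they span the range of $\mathbf H$. So one of them lies outside the range of $I+\theta\eta Q(w_0)$.

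In the corresponding block of module 1, the vector of errors $\langle v_s,y_s(t)\rangle-\delta_{si}$ grows exponentially along a subsequence. This proves (3). Since the $v_s$ are independent, that block of $a(t)$ is unbounded. The same block of $W^{avr}$ has increments $-(\eta/S)a(t-\tau_1)$, so it is unbounded too. As $\nabla^2\Psi\succ0$, both sums in (ii) are infinite.

**Steps $\eta<\eta_1$.** Put $\kappa=\eta\mu/S$, so that $\kappa<6\mu/(L\mathcal R)\le1$. In every replica, the last coordinate of $x(t)$ satisfies $u(t)-u^*=-(1-\kappa)^tu^*$. This proves (3), and it gives
$$\sum_t\|a(t)\|^2\ge\frac{\mu^2(u^*)^2}{2\kappa}\ge\frac{\mu(u^*)^2}{2}\cdot\frac{L\mathcal R}6\ge\frac{L\mathcal R\Delta}7 .$$
The last coordinate of $W^{avr}$ follows the same sequence after $K-1$ idle steps, so the other sum obeys the same bound. This proves (ii).

**Part (iii).** Apply (i), with $P'$ and $K'$, to the blocks $y$ alone. Their dynamics do not depend on $\mu$ or $u^*$. We get $a(t)\to0$, so all errors tend to zero because the $v_s$ are independent.

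The errors satisfy a linear recurrence with constant coefficients. They therefore decay geometrically, and so do all local gradients. By (1) and the spectral gap of $P'$, the replicas of each block converge geometrically to a common limit. That limit has zero error, so it is the solution.

The coordinate $u$ converges with factor exactly $1-\mu/(5L\mathcal R')$. For sufficiently small $\mu$, this is the slowest factor. ∎
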